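\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}[theorem]{Problem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Td}{\mathbb{T}^d}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\be}{\mathbf{e}}

\title{\LARGE\bf Exact Controllability to Smooth Positive Densities\\ for Swarms with Constant-Speed Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how to steer a swarm whose agents are perturbed by a velocity of constant magnitude and random heading, in place of white noise. The control is a drift that depends on position and time but not on the heading. On the torus of dimension $d\ge2$, we determine exactly which joint densities of position and heading can be reached in a given time, by a smooth drift, from a smooth positive density. They are all the smooth positive densities whose heading marginal is the one dictated by the noise. This holds for diffusing, tumbling and frozen headings. In a cube with specularly reflecting, zero-flux walls, and provided that the headings diffuse, every positive density with the correct marginal and a smooth mirror extension can be reached in any time from any initial law. For telegraph noise on a zero-flux interval, we join any two smooth positive states by an explicit construction. For $d\ge2$ the linearization at the uniform state is not controllable. The proof uses the quadratic effect of waves that travel slightly faster than the agents, together with an iteration of Nash type.
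\end{abstract}

\section{INTRODUCTION}

A large swarm of identical robots is usually described by the probability distribution of a single robot. Designing a common feedback law then becomes a bilinear control problem for a Kolmogorov forward equation. The first question about such a model is which distributions can be reached.

Much is known when the agents are driven by white noise. The Fokker--Planck equation is controllable on $\R^d$ \cite{blaq,daipra} and on the torus \cite{porretta}, and there are local results for localized or scalar controls \cite{DL,ACU}. Elamvazhuthi, Kuiper and Berman \cite{EKB} showed that on an interval with zero flux, a bounded drift takes any square-integrable density to any sufficiently regular positive one in any time. With Kawski, they extended this to higher dimensions \cite{EKKB}. At the end of \cite{EKB} they observe that their argument depends on the infinite propagation speed of diffusion, which robots do not have, and they suggest looking for a more realistic noise model.

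The standard models with finite speed give each agent a velocity of fixed length, whose heading either diffuses (active Brownian motion) or jumps (run-and-tumble motion). The state is then a joint density of position and heading, but a drift acts on all headings alike. This is the essential difference from the switching diffusions of \cite{EKKB}, where each internal state has its own drift. Finite-time protocols for these models have been sought in statistical physics. Baldovin, Gu\'ery-Odelin and Trizac \cite{BGT} connect steady states within an explicit family, by varying the activity and the stiffness of a harmonic trap. One-dimensional run-and-tumble particles in harmonic traps are treated in \cite{FD,BM}, and weakly active systems in \cite{CTL}. In geometric control, Lie brackets give approximate controllability of continuum ensembles \cite{ABS} and of Liouville equations \cite{KPS}. Exact controllability on diffeomorphism groups is known when the feedback sees the whole state \cite{AC}.

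In this work we prove exact controllability of the full joint density (Theorem \ref{main}). On the torus of dimension $d\ge2$, and from smooth positive data, smoothness, positivity and the heading marginal are the only restrictions on the target. No smoothing effect is needed, and the target need not be an equilibrium or lie on a given trajectory. The result holds even for $d\ge3$, where the state depends on $2d-1$ variables and the control on only $d+1$. If the headings diffuse, we obtain the same conclusion in a cube with reflecting walls and for an arbitrary initial law, with smoothness understood after mirror extension. In that setting, if the headings are initially uniform and enough time is allowed, a smooth positive equilibrium is reached exactly by an arbitrarily small perturbation of its own drift (Corollary \ref{margin}). Theorem \ref{oned} treats the interval of \cite{EKB} with telegraph noise.

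Several ideas in the proof are borrowed. Corrections on time intervals that shrink to the final time appear in \cite{EKB}, and alternating them with dissipation is the method of Lebeau and Robbiano \cite{LR}. Quadratic terms are used to recover missing directions in \cite{CC}. The mean displacement produced by a wave is the Stokes drift \cite{stokes}. Cancelling an error by the quadratic effect of successive oscillations is due to Nash \cite{nash}, and repeating the correction at one fast frequency to gain accuracy is close to K\"all\'en \cite{kallen}. Our approximate controllability argument on the torus follows the pattern of \cite{BP,KPS}. The new ingredient is a match of scales. A wave whose speed exceeds that of the agents by $\delta$ resolves the heading up to frequency $\delta^{-1/2}$ at polynomial cost, and the errors that it leaves have essentially no higher frequency.

\section{PROBLEM FORMULATION}

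The agents are independent and identically distributed, so we describe one of them. Let $S$ be the unit sphere of $\R^d$, with normalized measure $d\xi$. The position $Z(t)$ obeys
\begin{equation}\label{ode}
\dot Z(t)=v(Z(t),t)+\xi(t),
\end{equation}
where the drift $v$ is the control. The heading $\xi(t)$ is the Markov process on $S$ with generator
\[
\cL g=\nu\Delta_Sg+\beta\Big(\int_Sg\,d\xi-g\Big),\qquad \nu,\beta\ge0 .
\]
Active Brownian motion is the case $\beta=0$, and run-and-tumble motion is the case $\nu=0$. If both vanish, each agent has an unknown constant bias. In all cases an agent's speed is at most $1+\sup|v|$. The law $y(x,\xi,t)$ of $(Z(t),\xi(t))$ solves
\begin{equation}\label{pde}
y_t+\nabla\cdot\big((v+\xi)y\big)=\cL y,\qquad y(0)=y_0 ,
\end{equation}
where $\nabla$ acts on $x$. Put $\Td=(\R/2\mathbb Z)^d$ and $M=\Td\times S$. Except in Theorem \ref{oned}, we take $d\ge2$ and work in one of two settings.

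\smallskip\noindent\textbf{(P) Periodic.} The agents move on $\Td$, and $\nu,\beta\ge0$ are arbitrary.

\smallskip\noindent\textbf{(W) Walls.} The agents move in the closure of $Q=(0,1)^d$, they are reflected specularly at the walls, and $\nu>0$. Let $G$ be the group of diagonal matrices with entries $\pm1$. We unfold the cube: a law is identified with the average of its $2^d$ mirror images in $M$. Thus (W) is equation \eqref{pde} on $M$, restricted to \emph{symmetric} states and drifts,
\[
y(Rx,R\xi)=y(x,\xi),\qquad v(Rx,t)=Rv(x,t)\qquad(R\in G).
\]
In this setting ``smooth'' refers to the symmetric extension. A smooth drift is tangent to the walls, and a smooth density satisfies the specular condition. Hence the zero-flux condition $\int_S n\cdot(v+\xi)\,y\,d\xi=0$ holds on each wall, $n$ being its normal.

\begin{problem}\label{prob}
Given $T>0$, an initial law $y_0$ and a probability density $f$ on $M$, decide whether there is a smooth drift $v(x,t)$ for which the solution of \eqref{pde} satisfies $y(T)=f$.
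\end{problem}

The joint law is the relevant target because position and heading are in general correlated in an equilibrium. A swarm that has only the correct position marginal need not keep it.

There is one conservation law. Write $[g](\xi)=\int_{\Td}g\,dx$ for the heading marginal. Then $[y]_t=\cL[y]$ for every drift, so the target must satisfy
\begin{equation}\label{compat}
[f]=e^{T\cL}[y_0].
\end{equation}
In (W) this constrains only the law of $(|\xi_1|,\dots,|\xi_d|)$.

\section{PRELIMINARIES AND NOTATION}

The fields $\partial_{x_j}$ and $\Omega_{ij}=\xi_i\partial_{\xi_j}-\xi_j\partial_{\xi_i}$ commute with $\cL$ and $\nabla$, and $\Delta_S=\sum_{i<j}\Omega_{ij}^2$. For an integer $r\ge0$, let $\|g\|_r$ be the largest supremum norm of a derivative of $g$ of order at most $r$ along these fields. It is a norm on $C^r(M)$. For $r\ge1$ let $\|g\|_{-r}=\sup\{\int g\psi:\|\psi\|_r\le1\}$. For a drift, $\|w\|_{C^j}$ is the $C^j$ norm in $(x,t)$. The standard basis of $\R^d$ is $\be_1,\dots,\be_d$.

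For $\mu\ge1$ we write
\[
g=O_\mu(\eps)\quad\text{if}\quad \|g\|_r\le C_r\,\eps\,\mu^r\ \text{ for every } r\ge0 .
\]
Informally, $g$ has size $\eps$ and frequency at most $\mu$. Sizes multiply under products. A fixed smooth function of an $O_\mu(1)$ quantity is $O_\mu(1)$, provided that the quantity stays in a fixed compact subset of the domain of that function. The symbol $O(\eps)$ without a subscript refers to the supremum norm only.

\begin{lemma}\label{apriori}
Let $W(x,\xi,t)\in\R^d$, $F$ and $g_0$ be smooth, with $t$ in an interval of length at most $2$. Let $\theta\in[0,1]$ and $\|W(t)\|_1\le c$. Then $g_t+\nabla\cdot(Wg)=\theta\cL g+F$ has a unique smooth solution with initial value $g_0$. It is positive if $g_0>0$ and $F=0$. Moreover,
\[
\|g(t)\|_r\le C_{r,c}\Big(\Theta_r+\Theta_0\sup_t\|W(t)\|_{r+1}\Big),\qquad \Theta_r=\|g_0\|_r+\int\|F\|_r\,dt .
\]
The same estimate holds for the adjoint equation, solved backward in time.
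\end{lemma}

Fix a smooth background drift $\bar v$ on $\Td\times\R$, symmetric in (W). The reader may take $\bar v=0$. Put
\[
Dg=g_t+\nabla\cdot((\bar v+\xi)g)-\cL g,
\]
and let $U(t,s)$ be the solution operator of $Dg=0$.

\begin{lemma}\label{smooth}
If $\nu>0$, there is $\kappa\ge1$ such that for $r\ge0$, $r'\ge1$ and $0\le s<t\le\min(T,s+1)$,
\[
\|U(t,s)g\|_r\le C_{r,r'}(t-s)^{-\kappa(r+r'+1)}\|g\|_{-r'} .
\]
In particular, every initial law has a smooth density at positive times.
\end{lemma}

Both lemmas are of a standard type and are proved in the appendix. We set $\gamma=1$ in (P) and $\gamma=1/(32\kappa)$ in (W).

\section{CONTROLLABILITY ANALYSIS}

We solve Problem \ref{prob} by combining a local exact result, Theorem \ref{local}, with a global approximate one, Lemma \ref{approx}.

The local result cannot come from linearizing at the target. At $v=0$ and constant $f$, the linearized equation is $z_t+\xi\cdot\nabla z-\cL z=-f\,\nabla\cdot w$. If $z(0)=0$, the Fourier coefficient of $z$ with wave vector $n$ depends on $\xi$ only through $n\cdot\xi$. So infinitely many directions are missing. We use a quadratic effect instead. A small fast wave $2a(x)\cos\lambda(k\cdot x-\omega t)$, with $|k|=1<\omega$, gives an agent of heading $\xi$ an additional mean velocity close to
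\[
\frac{2\,(k\cdot a)\,a}{\omega-k\cdot\xi}.
\]
Lemma \ref{waves} shows that sums of such fields can cancel a given error. Lemma \ref{step} justifies the averaging to all orders.

Call a smooth function $\bar y$ on $M\times[T/2,T]$, symmetric in (W), a \emph{reference} for $f$ if
\[
\bar y(T)=f>0,\qquad [D\bar y]=0,\qquad D\bar y\ \text{vanishes to infinite order at }t=T.
\]
We fix a reference until the end of Theorem \ref{local}, and let $N$ be a large parameter. By Lemma \ref{apriori}, for every $K$,
\begin{equation}\label{flat}
U(t,s)\bar y(s)-\bar y(t)=O_1(N^{-K})\qquad\text{if } T-N^{-\gamma}\le s\le t\le T.
\end{equation}
Constants, and the meaning of ``$N$ large'', may depend on $d,\nu,\beta,T,\bar v,\bar y$, on the exponents $\eta$ and $K$ below, and on the constants in the $O_\mu$ hypotheses. They do not depend on $N$, $\mu$, $\eps$ or the starting time.

\subsection{Cancelling an error with waves}

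The next two lemmas are proved in the appendix.

\begin{lemma}\label{mult}
Let $0<\delta\le1$. The operator $\mathcal Kb(\xi)=\int_S b(k)\,(1+\delta-k\cdot\xi)^{-1}dk$ multiplies spherical harmonics of degree $n$ by a number $\sigma_n$. We have $\sigma_0\ge1/3$ and, with $c=c(d)>0$,
\[
c\,(1+n)^{-d}\sigma_0\le\sigma_n\le\sigma_0\qquad\text{for } n\le\delta^{-1/2}.
\]
\end{lemma}

\begin{lemma}\label{transverse}
Let $g\in C^\infty(M)$ satisfy $\int_Sg\,d\xi=0$ for all $x$. For every $r$, the field $g\,\xi$ is a limit in $C^r$ of finite sums $\sum_\ell b_\ell(x)/(\omega_\ell-k_\ell\cdot\xi)$, where $k_\ell\in S$, $\omega_\ell\ge2$, and the $b_\ell$ are smooth fields with $k_\ell\cdot b_\ell>0$.
\end{lemma}

\begin{lemma}\label{waves}
There are an integer $B=B(d)$ and a time $T_0<T$ with the following property. Fix $\eta>0$ and let $N$ be large. Suppose that
\[
\mu\ge1,\qquad \mu':=\mu N^\eta\le N,\qquad t_0\in[T_0,T],\qquad e=O_\mu(\eps),\qquad [e]=0 .
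\]
Then there are $L\le N^B$ directions $k_\ell\in S$, speeds $\omega_\ell\in(1,C]$ and fields $a_\ell(x)=O_\mu(\sqrt\eps N^B)$ such that, with $s_\ell=\omega_\ell-k_\ell\cdot\xi$,
\begin{equation}\label{repr}
\frac1{s_\ell}=O_{\mu'}(N^2),\qquad
\nabla\cdot\Big(\bar y(t_0)\sum_{\ell=1}^L\frac{(k_\ell\cdot a_\ell)\,a_\ell}{s_\ell}\Big)=e+O_{\mu'}(\eps/N).
\end{equation}
\end{lemma}

\begin{proof}
\emph{The kernel.} Take $\delta=(\mu')^{-2}$, and let $s=1+\delta-k\cdot\xi$ with $k\in S$. Then
\[
|\Omega_{ij}s|\le(1-(k\cdot\xi)^2)^{1/2}\le\sqrt{2s}\le\sqrt2\,\mu's .
\]
Higher derivatives of $s$ are bounded by $1\le(\mu')^2s$. So a derivative of $1/s$ of order $r$ is at most $C_r(\mu')^r/s$, and $1/s=O_{\mu'}(N^2)$.

\emph{Its inverse.} Let $\Pi_n$ be the projection onto harmonics of degree $n$, acting componentwise in $\xi$. It commutes with our derivatives, and $\|\Pi_ng\|_0\le C_j(1+n)^{d-j}\|g\|_j$ for even $j$. Put
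\[
\mathcal P=\sum_{n\le\mu'}\Pi_n,\qquad \mathcal I=\sum_{n\le\mu'}\frac{\sigma_1}{\sigma_n}\Pi_n,\qquad r_0=2d+2 .
\]
Then $\mathcal K\mathcal I=\sigma_1\mathcal P$, and $\mathcal I$ fixes the field $\xi$. By Lemma \ref{mult}, $\sigma_1$ is bounded below and $\|\mathcal Ig\|_r\le C_*\|g\|_{r+r_0}$, with constants that depend only on $d$.

\emph{The sign constraint.} A vector $b\neq0$ has the form $(k\cdot a)a$ exactly when $k\cdot b>0$. To meet this constraint we add a multiple of $\xi/\bar y(t_0)$ to the required field. This is harmless, since the corresponding flux $\xi$ has no divergence in $x$.

Let $h(x)=\int_Sd\xi/f>0$, and apply Lemma \ref{transverse} to $g=1/f-h$. By continuity in time, we obtain one fixed sum $W^0=\sum b_\ell/(\omega_\ell-k_\ell\cdot\xi)$ and a time $T_0$ such that, for $t_0\in[T_0,T]$, we have $\bar y(t_0)>0$ and
\[
\xi/\bar y(t_0)=W^0+h\,(\xi+\rho),\qquad \rho=O_1(1),\qquad C_*\|\rho\|_{r_0}\le\tfrac12 .
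\]
The operator $\nabla\Delta^{-1}$ on $\Td$ has an integrable kernel, so $E=\bar y(t_0)^{-1}\nabla\Delta^{-1}e$ is $O_\mu(\eps)$. Set $\eps_*=\eps N^{r_0+1}$ and $V=h(\xi+\rho)+E/\eps_*=O_\mu(1)$. Then
\begin{equation}\label{exactflux}
\nabla\cdot\big(\bar y(t_0)\,\eps_*(W^0+V)\big)=e .
\end{equation}
Let $b(x,k)=(\mathcal IV)(x,k)=h\,(k+\mathcal I\rho)+O_\mu(1/N)$. For large $N$ we have $k\cdot b\ge\frac14\min h$. Hence both $b$ and $b/\sqrt{k\cdot b}$ are $O_\mu(1)$.

\emph{Discretization.} For even $j\ge d+2$,
\[
\|V-\mathcal PV\|_r\le C(\mu')^{d+1-j}\mu^{r+j}\le CN^{d+1-\eta j}\mu^r .
\]
Taking $j$ large gives $V=\sigma_1^{-1}\mathcal Kb+O_\mu(N^{-r_0-3})$. Divide $S$ into at most $CN^{(d-1)(r_0+7)}$ cells $S_\ell$ of diameter at most $N^{-r_0-7}$, and pick $k_\ell\in S_\ell$. The first derivatives of $b/s$ in $k$ are $O_{\mu'}(N^4)$. Therefore
\[
V=\sum_\ell\frac{|S_\ell|}{\sigma_1}\,\frac{b(x,k_\ell)}{1+\delta-k_\ell\cdot\xi}+O_{\mu'}(N^{-r_0-3}).
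\]
For these terms take $\omega_\ell=1+\delta$ and $a_\ell=(\eps_*|S_\ell|/\sigma_1)^{1/2}\,b/\sqrt{k_\ell\cdot b}$, with $b$ evaluated at $(x,k_\ell)$. For the terms of $W^0$ take $a_\ell=\eps_*^{1/2}b_\ell/\sqrt{k_\ell\cdot b_\ell}$. The error made in \eqref{exactflux} is $O_{\mu'}(N\eps_*N^{-r_0-3})=O_{\mu'}(\eps/N)$. The lemma follows with $B=(d-1)(r_0+7)+1$.
\end{proof}

From now on,
\[
\tau=N^{-3B-6},\qquad A=7B+14,\qquad \lambda=N^A .
\]
In the next lemma the control has the high frequency $\lambda$. The point is that the error it leaves has frequency only $\mu'$, apart from a remainder smaller than any given power of $1/N$. We work on the torus and impose no symmetry on the control.

\begin{lemma}\label{step}
In the situation of Lemma \ref{waves}, suppose that $\eps\le\lambda^{-4}$ and $T-N^{-\gamma}\le t_0\le T-\tau$. There is a smooth field $w(x,t)$, supported in $t_0<t<t_0+\tau$, with $\|w\|_{C^j}\le C_j\sqrt\eps\,\lambda^{j+1}$ for all $j$, and with the following property. For every $K$, the solution of \eqref{pde} with drift $\bar v+w$ and $y(t_0)=\bar y(t_0)+e$ can be written as
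\[
y(t_0+\tau)=\bar y(t_0+\tau)+e'+O(N^{-K}),\qquad e'=O_{\mu'}(\eps/N),\quad [e']=0 .
\]
\end{lemma}

\begin{proof}
\emph{The control.} We send the waves one after another. Put $\Lambda=L/\tau$ and $\alpha=\sqrt{\eps\Lambda}\,N^B$. Our choice of exponents gives
\begin{equation}\label{scales}
N^2\le\frac1\tau\le\Lambda,\qquad \frac{N^2\Lambda}\lambda\le\tau,\qquad \alpha\le\sqrt\eps\,\lambda\le\frac1\lambda,\qquad \tau^2\alpha^2N^5\le\frac\eps N .
\end{equation}
Choose $k'_\ell\in(\pi/\lambda)\mathbb Z^d$ with $|k_\ell'-k_\ell|\le C\tau$ and with all coordinates of modulus at least $\tau$. The last condition will be needed for the walls. Let $X$ solve $X_t+\bar v\cdot\nabla X=0$ with $X(x,t_0)=x$, so that $X-x$ is periodic. Fix $\chi\in C_c^\infty(0,1)$ with $2\int\chi^2=1$. Cut $[t_0,t_0+\tau]$ into $L$ slots of length $1/\Lambda$. On the $\ell$th slot, which begins at time $t^\ell$, define
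\[
a=\Lambda^{1/2}\chi\big(\Lambda(t-t^\ell)\big)a_\ell(x),\qquad \phi=k'_\ell\cdot X-\omega_\ell t,\qquad w=2a\cos\lambda\phi .
\]
Then $w$ is smooth and periodic, and $\|w\|_{C^j}\le C_j\alpha\lambda^j$, which gives the stated bound. Put $k=\nabla\phi$ and
\[
s=-\phi_t-(\bar v+\xi)\cdot\nabla\phi=\omega_\ell-k\cdot\xi .
\]

Write $g=O^*(c)$ if $\partial_t^jg=O_{\mu'}(c\Lambda^j)$ for every $j$, uniformly on the slots. Then $a=O^*(\alpha)$ and $k-k_\ell=O^*(\tau)$. Since $\tau N^2\to0$, \eqref{repr} gives
\[
1/s=O^*(N^2),\qquad 1/s-1/s_\ell=O^*(\tau N^4).
\]
The operator $D$ maps $O^*(c)$ to $O^*(\Lambda c)$. Let $D^{-1}$ be its inverse with zero data at $t_0$. It maps smooth $O^*(c)$ functions to $O^*(\tau c)$: Lemma \ref{apriori} bounds the derivatives on $M$, and the equation then bounds the time derivatives. In the same way, the uncontrolled solution $u(t)=U(t,t_0)(\bar y(t_0)+e)$ satisfies $u=O^*(1)$ and $u-\bar y(t_0)=O_{\mu'}(\tau)$.

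\emph{An approximate solution.} For a finite sum $Y=\sum_mY_me^{im\lambda\phi}$ we have $DY+\nabla\cdot(wY)=\sum_m\mathcal E_me^{im\lambda\phi}$, where
\[
\mathcal E_m=DY_m-im\lambda sY_m+(\nabla+im\lambda k)\cdot\big(a(Y_{m-1}+Y_{m+1})\big).
\]
Identify $Y$ with the sequence $(Y_m)$, and define a linear map on finite sequences by
\begin{align*}
(\cT Y)_0&=-D^{-1}\nabla\cdot\big(a(Y_{-1}+Y_1)\big),\\
(\cT Y)_m&=\frac{k\cdot a}{s}(Y_{m-1}+Y_{m+1})+\frac{DY_m+\nabla\cdot\big(a(Y_{m-1}+Y_{m+1})\big)}{im\lambda s}\qquad(m\ne0).
\end{align*}
Then $\mathcal E_0=D(Y-\cT Y)_0$, and $\mathcal E_m=-im\lambda s\,(Y-\cT Y)_m$ for $m\neq0$. By \eqref{scales}, $\cT$ maps $O^*(c)$ to $O^*(\tau c)$.

Let $Y^0$ have the single entry $Y^0_0=u$, and take $Y=\sum_{j=0}^J\cT^jY^0$ with $J\ge2$. Since $Du=0$ and $Y-\cT Y=Y^0-\cT^{J+1}Y^0$, every $\mathcal E_m$ is $O(\lambda\tau^{J+1})$. The entries with $m\ne0$ vanish near the ends of each slot. Thus $Y$ is smooth, $Y(t_0)=y(t_0)$, and $Y=Y_0$ at time $t_0+\tau$. As $\|w\|_{C^1}\le C$, Lemma \ref{apriori} with $r=0$ shows that for $J$ large in terms of $K$,
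\begin{equation}\label{wkb}
y(t_0+\tau)=Y_0(t_0+\tau)+O(N^{-K}).
\end{equation}

\emph{The mean effect.} The only nonzero entries of $\cT Y^0$ are those with $m=\pm1$, and they equal $(k\cdot a)u/s+O^*(\tau N^2\alpha)$. In particular $\cT Y^0=O^*(N^2\alpha)$, so all later iterates are $O^*(\tau N^2\alpha)$. It follows that
\[
Y_0=u-D^{-1}F+O^*(\tau^2N^3\alpha^2),\qquad F=\nabla\cdot\Big(\frac{2(k\cdot a)a}{s}\,u\Big)=O^*(N^3\alpha^2).
\]
We now make two replacements, each at the cost of $O_{\mu'}(\tau^2\alpha^2N^5)$. First, since $D-\partial_t$ has order at most two, we may replace $(D^{-1}F)(t_0+\tau)$ by $\int F\,dt$. Second, in this integral we may replace $k,s,u$ by $k_\ell,s_\ell,\bar y(t_0)$. Since $2\int\chi^2=1$, the resulting integral is the divergence in \eqref{repr}. By \eqref{scales},
\[
Y_0(t_0+\tau)=u(t_0+\tau)-e+O_{\mu'}(\eps/N).
\]
Put $e'=Y_0(t_0+\tau)-U(t_0+\tau,t_0)\bar y(t_0)$. Since $U(t_0+\tau,t_0)e-e=O_\mu(\tau N^2\eps)$, we have $e'=O_{\mu'}(\eps/N)$. Also $[e']=0$, because $[e]=0$ and $Y_0-u$ is $D^{-1}$ of a divergence. Now \eqref{wkb} and \eqref{flat} complete the proof.
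\end{proof}

\subsection{Local exact controllability}

We measure errors by $\|\cdot\|_*=\|\cdot\|_0$ in (P) and by $\|\cdot\|_*=\|\cdot\|_{-3}$ in (W). In (W), the states and controls in the statements below are symmetric. Repeating Lemma \ref{step} yields any order of accuracy without raising $\lambda$.

\begin{lemma}\label{stage}
Let $K\ge1$ be an integer and let $N$ be large in terms of $K$. Put $t_0=T-N^{-\gamma}$ and let $T-\frac12N^{-\gamma}\le t_1\le T$. Suppose that $e=y(t_0)-\bar y(t_0)$ is smooth, $[e]=0$ and $\|e\|_*\le\eps\le\lambda^{-14}$. Then there is a smooth $w$, supported in $t_0<t<t_1$, such that $\|w\|_{C^j}\le C_{j,K}\sqrt\eps\,\lambda^{j+2}$ for all $j$ and, under the drift $\bar v+w$,
\[
\|y(t_1)-\bar y(t_1)\|_*\le C_K\big(N^{-K}+N^{-2K}\|e\|_{4K}\big).
\]
In (W) the last term is absent. The constants and the threshold for $N$ do not depend on $e$.
\end{lemma}

\begin{proof}[Proof in setting (P)]
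The usual smoothing operators on a compact manifold \cite[Appendix A]{hor76}, taken at frequency $N^{1/2}$, give a function $e_0$ with
\[
e_0=O_{N^{1/2}}(\eps),\qquad \|e-e_0\|_0\le C_KN^{-2K}\|e\|_{4K},
\]
where the constants do not depend on $e$. Subtracting the mean in $x$, we may assume $[e_0]=0$.

Apply Lemma \ref{step} on $K$ consecutive intervals of length $\tau$, with $\eta=1/(2K)$. Start from $e_0$, and use each output $e'$ as the next input. After $j$ steps the output is $O_{N^{1/2+j\eta}}(\eps N^{-j})$. So the frequency never exceeds $N$, and the last output is $O(N^{-K})$. Then set $w=0$ until $t_1$. For a fixed control, equation \eqref{pde} is linear. By Lemma \ref{apriori} with $r=0$, the function $e-e_0$ and the $K$ remainders therefore grow by at most a constant factor. Together with \eqref{flat}, this proves the estimate.
\end{proof}

\begin{proof}[Proof in setting (W)]
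A symmetric control contains each wave together with its mirror images, and these interact. We show that the interactions are small in $\|\cdot\|_{-3}$. Suppose that the current error has norm at most $\eps'\in[N^{-K},\eps]$. We describe a cycle of length $N^{-2\gamma}+\tau$ that lowers this bound to $\eps'N^{-1/2}$.

First use the drift $\bar v$ for a time $N^{-2\gamma}=N^{-1/(16\kappa)}$, ending at a time $t'$. By Lemma \ref{smooth} and \eqref{flat}, the error $g=y(t')-\bar y(t')$ is $O_\mu(\eps_1)$, where $\mu=N^{1/16}$ and $\eps_1=\eps'N^{1/4}$. Apply Lemma \ref{step} at time $t'$ to $2^{-d}g$, with $\eta=1/2$, and keep the notation of its proof. Call the resulting control $w^I$. Its mirror images are $w^R(x,t)=Rw^I(Rx,t)$, and the control that we use is $w=\sum_{R\in G}w^R$.

Write $U=U(t,t')$, $z=U\bar y(t')$ and $\cA_{w'}p=-D^{-1}\nabla\cdot(w'p)$. Let $w'$ be $w$ or one of the $w^R$. Then $\cA_{w'}$ maps $O_\lambda(c)$ to $O_\lambda(\sqrt{\eps_1}\lambda^2c)$. For $g'=O_\mu(\eps_1)$, the solution with drift $\bar v+w'$ and datum $\bar y(t')+g'$ is
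\begin{equation}\label{volterra}
z+Ug'+\cA_{w'}z+\cA_{w'}^2z+O(\eps_1/N).
\end{equation}
Indeed, the remainder solves the same equation with zero datum and source $-\nabla\cdot(w'(Ug'+\cA_{w'}^2z))$. This source is $O(\eps_1^{3/2}\lambda^6)$, which is $O(\eps_1/N)$ because $\eps\le\lambda^{-14}$.

Compare \eqref{volterra} with Lemma \ref{step} and \eqref{flat}, both used with $K+1$ in place of $K$. At time $t'+\tau$ we get
\[
2^{-d}Ug+\cA_{w^R}z+\cA_{w^R}^2z=O(\eps_1/N)
\]
for $R=I$, and by symmetry for every $R$. Sum over $R$ and use \eqref{volterra} for $w$. At time $t'+\tau$,
\begin{equation}\label{cross}
y-\bar y=\sum_{R\ne R'}\cA_{w^R}\cA_{w^{R'}}z+O(\eps_1/N).
\end{equation}

By symmetry it suffices to estimate the terms with $R'=I\neq R$. Define
\[
V_\pm=\sum_{j=0}^J\big((\pm i\lambda s)^{-1}D\big)^j\Big(\frac{(k\cdot a)z}{s}\pm\frac{\nabla\cdot(az)}{i\lambda s}\Big)=O^*(N^2\alpha).
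\]
Then $D(V_\pm e^{\pm i\lambda\phi})=-\nabla\cdot(aze^{\pm i\lambda\phi})+O(\lambda\tau^{J+1})$. For large $J$ this gives $\cA_{w^I}z=\sum_\pm V_\pm e^{\pm i\lambda\phi}+O(\eps_1/N)$. Let $\psi$ solve the adjoint equation $D^*\psi=0$, with $\|\psi(t'+\tau)\|_3\le1$. By Lemma \ref{apriori}, $\nabla\psi$ and its first derivatives in $x$ and $t$ are bounded. Moreover,
\[
\int_M\big(\psi\,\cA_{w^R}\cA_{w^I}z\big)(t'+\tau)=\int_{t'}^{t'+\tau}\!\!\int_M\nabla\psi\cdot w^R\,\cA_{w^I}z .
\]
Since $\bar v$ is symmetric, $X(Rx,t)=RX(x,t)$. Use $(X,t)$ as coordinates. Up to $O(\eps_1/N)$, the right side is a sum of oscillatory integrals over the slots. Their amplitudes have size $N^2\alpha^2$ and vanish near the ends of the slots. Their phases are
\[
\pm\lambda\,(R-I)k_\ell'\cdot X\qquad\text{or}\qquad \pm\lambda\big((R+I)k'_\ell\cdot X-2\omega_\ell t\big).
\]
In the first case $|(R-I)k'_\ell|\ge2\tau$, and one integration by parts in $X$ gains $N/(\lambda\tau)\le\tau$. In the second case, one integration by parts in $t$ gains $\Lambda/\lambda\le\tau$. The total is at most $C\tau^2N^2\alpha^2\le C\eps_1/N$.

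By \eqref{cross}, the new error has norm at most $C\eps_1/N\le\eps'N^{-1/2}$. After at most $2K$ cycles the bound is below $N^{-K}$. For large $N$ these cycles end before $t_1$. We then set $w=0$, and conclude by \eqref{flat} and the boundedness of $U$ in $\|\cdot\|_{-3}$.
\end{proof}

\begin{theorem}\label{local}
Let $\bar y$ be a reference for $f$, in setting (P) or (W). Let $j_0\ge1$ and $\eps_0>0$. There exist a time $t_0<T$, which may be taken arbitrarily close to $T$, a number $\delta_0>0$, and an integer $r_1$, equal to $-3$ in (W), with the following property. Suppose that $y(t_0)$ is smooth and
\[
[y(t_0)]=[\bar y(t_0)],\qquad \|y(t_0)-\bar y(t_0)\|_{r_1}\le\delta_0 .
\]
Then there is a smooth field $w$ on $\Td\times\R$, vanishing for $t\notin[t_0,T]$, such that $\|w\|_{C^{j_0}}\le\eps_0$ and the solution with drift $\bar v+w$ satisfies $y(T)=f$.
\end{theorem}

\begin{proof}
Given a large $N_0$, define
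\[
\lambda_n=N_n^A,\qquad N_{n+1}=\lambda_n^4,\qquad t_n=T-N_n^{-\gamma},\qquad K(p)=8A^2p+1 .
\]
We will choose integers $p_0=j_0+7$ and $p_{n+1}\in\{p_n,p_n+1\}$, and controls $w_n$ supported in $(t_n,t_{n+1})$, such that the errors $e_n=y(t_n)-\bar y(t_n)$ satisfy
\begin{equation}\label{ind}
\|e_n\|_*\le\lambda_n^{-2p_n},\qquad \|w_n\|_{C^{p_n-4}}\le1/\lambda_n .
\end{equation}
The condition $[e_n]=0$ holds automatically.

Suppose that the construction has reached time $t_n$. Obtain $w_n$ from Lemma \ref{stage} with $N=N_n$, $\eps=\lambda_n^{-2p_n}$ and $K=K(p_{n+1})$. Then
\begin{equation}\label{wn}
\|w_n\|_{C^j}\le C_{j,K}\,\lambda_n^{j+2-p_n}\qquad\text{for all } j,
\end{equation}
and we may take $C_{j,K}$ nondecreasing in $K$. The earlier controls have $C^1$ norm at most $1$ by \eqref{ind}. By \eqref{wn}, they have $C^{4K+1}$ norm at most $C_K\lambda_{n-1}^{4K}=C_KN_n^K$. Applying Lemma \ref{apriori} once, on the whole interval $[t_0,t_n]$, we get $\|e_n\|_{4K}\le C_K(1+\|y(t_0)\|_{4K})N_n^K$. Hence
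\[
\|e_{n+1}\|_*\le C_K\big(1+\|y(t_0)\|_{4K}\big)N_n^{-K},
\]
and in (W) the norm of $y(t_0)$ does not appear. Note that $N_n^{1-K}=\lambda_{n+1}^{-2p_{n+1}}$. So Lemma \ref{stage} applies, and the bounds \eqref{ind} for $w_n$ and $e_{n+1}$ hold, as soon as $N_n\ge N^*(p_{n+1})$. Here $N^*(p)$ is a finite threshold that does not depend on $n$ or $N_0$. In (P) it depends on the datum only through an upper bound for $\|y(t_0)\|_{4K(p)}$. In (W) it does not depend on the datum.

In (P) let $r_1=4K(p_0)$. Then, in both settings, one value of $N^*(p_0)$ serves all data with $\|e_0\|_{r_1}\le1$. Choose $N_0\ge N^*(p_0)$ with $1/\lambda_0\le\eps_0$, and put $\delta_0=\lambda_0^{-2p_0}$. Given the datum, set $p_{n+1}=p_n+1$ if $N_n\ge N^*(p_n+1)$, and $p_{n+1}=p_n$ otherwise. Then $N_n\ge N^*(p_{n+1})$ for every $n$, and $p_n\to\infty$.

By \eqref{ind}, the series $w=\sum_nw_n$ converges in every $C^j$. Its terms have disjoint supports, so $\|w\|_{C^{j_0}}\le\eps_0$. The solution with drift $\bar v+w$ is smooth up to time $T$, and $\|e_n\|_*\to0$ shows that $y(T)=\bar y(T)=f$.
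\end{proof}

\subsection{Approximate controllability}

\begin{lemma}\label{approx}
Let $g_0,g_1$ be smooth probability densities with $[g_0]=[g_1]$. In (P) assume that they are positive and let $r\ge0$. In (W) let $r=-3$. For every $\eps>0$ there are $T'<\eps$ and a smooth drift, supported in $0<t<T'$, under which the solution starting at $g_0$ satisfies $\|y(T')-g_1\|_r<\eps$.
\end{lemma}

\begin{proof}[Proof in setting (P)]
Call an operator on $C^\infty(M)$ \emph{attainable} if its value at any given $g$ can be approximated, in any $C^r$, by solutions that start at $g$ and use smooth, compactly supported drifts of arbitrarily short duration. Pointwise limits of attainable operators are attainable. So are products: choose the later drift first, and use the continuity of its solution operator in $C^r$.

For a smooth field $W(x,\xi)\in\R^d$, let $e^{tW}$ be the solution operator of $g_t+\nabla\cdot(Wg)=0$. Let $\mathfrak g$ be the set of $W$ for which $e^{tW}$ is attainable for all real $t$. By the product and commutator formulas for flows, $\mathfrak g$ is a closed Lie algebra. It contains every field $u(x)$. To see this, run the flow of $u$ in a time $\theta$ with a smooth time profile, rescale time, and let $\theta\to0$ using Lemma \ref{apriori}.

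Next take a shear $u=\varphi(x_j)\be_i$ with $i\ne j$. Apply $e^{u/\theta}$, then the drift $0$ for a time $\theta$, then $e^{-u/\theta}$. The composition is the time-one solution operator of
\[
g_t+\nabla\cdot\big((\theta\xi-\xi_j\varphi'(x_j)\be_i)g\big)=\theta\cL g .
\]
Letting $\theta\to0$, we find that $\xi_j\varphi'(x_j)\be_i\in\mathfrak g$ for every periodic $\varphi$.

For a monomial $q(\xi)$, the set $\mathfrak a_q=\{u(x):qu\in\mathfrak g\}$ is a closed ideal in the Lie algebra of vector fields on $\Td$. We show by induction on the degree that it is the whole algebra. This is known for $q=1$. If it holds for $q$, then
\[
[q\be_j,\ \xi_j\varphi'(x_j)\be_i]=q\xi_j\varphi''(x_j)\be_i\in\mathfrak g .
\]
So $\mathfrak a=\mathfrak a_{q\xi_j}$ contains $\cos(\pi x_j)\be_i$ and $\sin(\pi x_j)\be_i$. For all indices $j,l$ we have
\[
[\cos(\pi x_j)\be_j,\ \sin(\pi x_j)\be_l]-[\sin(\pi x_j)\be_j,\ \cos(\pi x_j)\be_l]=\pi(1+\delta_{jl})\be_l .
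\]
Hence $\be_i\in\mathfrak a$, and so $\partial_{x_i}u\in\mathfrak a$ for every $u$. The same identity, with $i$ in place of $j$, now puts every $\be_l$ in $\mathfrak a$. Thus $\mathfrak a$ contains all Fourier modes, which completes the induction. Polynomials are dense in $C^\infty(S)$, so $\mathfrak g$ contains every smooth $W$.

Finally, as in Moser's argument \cite{moser}, the path $(1-t)g_0+tg_1$ solves the continuity equation with the field
\[
W=\frac{\nabla\Delta^{-1}(g_0-g_1)}{(1-t)g_0+tg_1}.
\]
Freezing $W$ on short time intervals approximates $g_1$ in $C^r$ by a product of attainable operators applied to $g_0$.
\end{proof}

\begin{proof}[Proof in setting (W)]
It suffices to approximate $g_1$ weakly. We follow an agent in the cube, and use a short free flight to make its position reveal its heading.

Let $\zeta=(|\xi_1(0)|,\dots,|\xi_d(0)|)$. Its law has a density, and it is also the law of the corresponding variable under $g_1$. We can therefore choose finitely many disjoint closed balls $\Gamma_i$ in the open positive orthant of $\R^d$, points $x_i\in Q$, and matrices $R_i\in G$, with two properties. With probability as close to $1$ as we wish, $\zeta$ lies in the interior of some $\Gamma_i$. For that index $i$, the law of $(x_i,R_i\zeta)$ is as close to $g_1$ as we wish. To make this choice, cut the positive part of $S$ into small cells. On each cell, approximate the conditional law under $g_1$ of the position and the signs of the heading by finitely many atoms. Cover most of the cell by much smaller disjoint balls, using Vitali's theorem, and share the balls among the atoms in nearly the right proportions.

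By a \emph{kick} we mean the flow of a smooth, possibly time-dependent field, run in a very short time. As this time tends to $0$, the effect of a kick converges in probability to the flow map acting on the position alone. We may thus treat kicks as instantaneous and fix their durations last. Since $d\ge2$, a kick supported in $Q$ can carry finitely many disjoint closed balls in $Q$ into any prescribed nonempty open subsets of $Q$.

Let $\theta$ be small, and let $o(1)$ denote convergence to $0$ in probability as $\theta\to0$. Let $x_i'$ be the point whose $j$th coordinate is $1$ if $R_i$ reverses $\be_j$, and $1/2$ otherwise. Perform the following moves.
\begin{enumerate}
\item Kick along $-\sum_j\sin(\pi x_j)\be_j$ until, with probability at least $1-\theta$, the agent is within $\theta^2$ of the corner $0$.
\item Use the drift $0$ for a time $\theta$. After reflection, the heading is $\zeta+o(1)$ and the position is $\theta(\zeta+o(1))$.
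\item Kick each ball $\theta\Gamma_i$ to within $\theta^2$ of $x'_i$.
\item Use the drift $0$ for a time $\theta$. On the event that $\zeta$ is interior to $\Gamma_i$, the heading is now $R_i\zeta+o(1)$ and the position is $x'_i+\theta(R_i\zeta+o(1))$.
\item The balls $x'_i+\theta R_i\Gamma_i$ are disjoint and lie in $Q$. Kick each of them to within $\theta$ of $x_i$.
\end{enumerate}
On the event that $\zeta$ is interior to $\Gamma_i$, the final state is $(x_i,R_i\zeta)+o(1)$. The total time can be kept below $3\theta$.
\end{proof}

\subsection{Global exact controllability}

We can now solve Problem \ref{prob}.

\begin{theorem}\label{main}
Let $d\ge2$ and $T>0$.
\begin{enumerate}
\item[(a)] On the torus, let $\nu,\beta\ge0$ and let $y_0$ be a smooth positive probability density. A density $f$ equals $y(T)$ for some smooth drift $v(x,t)$ if and only if $f$ is smooth, positive, and satisfies \eqref{compat}.
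\item[(b)] In the cube with reflecting walls, let $\nu>0$, $\beta\ge0$, and let $y_0$ be any probability measure. Every positive density $f$ that is smooth in the sense of (W) and satisfies \eqref{compat} equals $y(T)$ for some smooth drift $v(x,t)$.
\end{enumerate}
In both cases, given any smooth drift $\bar v$, one can arrange that $v-\bar v$ vanishes to infinite order at $t=0$ and $t=T$.
\end{theorem}

\begin{proof}
Necessity in (a) follows from Lemma \ref{apriori} and the equation for $[y]$. For sufficiency we first construct a reference. The equation $D\bar y=0$ and the value $\bar y(T)=f$ determine a formal Taylor series at $t=T$ with coefficients in $C^\infty(M)$. By Borel's lemma, some smooth $\bar y$ has this series. In (W) we average it over $G$. By \eqref{compat}, the functions $[\bar y(t)]$ and $e^{t\cL}[y_0]$ have the same Taylor series at $T$. Adding $2^{-d}(e^{t\cL}[y_0]-[\bar y(t)])$ to $\bar y$, we obtain a reference with $[\bar y(t)]=e^{t\cL}[y_0]$.

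Take $t_0,\delta_0,r_1$ from Theorem \ref{local}, with $t_0$ so close to $T$ that $\bar y(t_0)>0$. Let $t'<t_0$ be close to $t_0$. On $[0,t']$ use the drift $\vartheta(t)\bar v$, where $\vartheta$ is a cutoff equal to $1$ near $0$ and to $0$ near $t'$. Then $y(t')$ is smooth, by Lemma \ref{apriori} or by Lemma \ref{smooth} applied to this drift, and it is positive in case (a). Lemma \ref{approx} takes $y(t')$ as close as we wish to $\bar y(t')$ in $\|\cdot\|_{r_1}$, in a time less than $t_0-t'$.

For the time remaining before $t_0$, use $\vartheta(t)\bar v$ with a cutoff that rises from $0$ to $1$. By Lemma \ref{apriori}, this last evolution is bounded in $\|\cdot\|_{r_1}$ and moves $\bar y(t')$ by $O_1(t_0-t')$, uniformly in the cutoff. If $t_0-t'$ and the approximation error are small enough, then $\|y(t_0)-\bar y(t_0)\|_{r_1}\le\delta_0$. The heading marginals agree, so Theorem \ref{local} supplies the drift on $[t_0,T]$.
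\end{proof}

\begin{remark}
Under the hypotheses of Theorem \ref{main}, we may take $f$ to be the product of $e^{T\cL}[y_0]$ and any smooth positive density in $x$. So every such density is the law of $Z(T)$ for a bounded drift. This is the conclusion of \cite{EKB}, for smooth targets, with agents of bounded speed. The bound depends on the data and on $T$.
\end{remark}

When time is available, reaching an equilibrium requires almost no speed beyond what is needed to maintain it.

\begin{corollary}\label{margin}
In setting (W), let $\bar v(x)$ be a smooth drift with a smooth positive stationary probability density $f$. For all $j_0\ge1$ and $\eps_0>0$ there is a time $T$ with the following property. For every initial law with $[y_0]$ uniform, there is a smooth drift $v$ such that $\|v-\bar v\|_{C^{j_0}}\le\eps_0$, and such that $v=\bar v$ and $y=f$ for all $t\ge T$.
\end{corollary}

\begin{proof}
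The constant path $f$ is a reference, and $[f]$ is uniform because $\cL[f]=0$. By Theorem \ref{local} and a shift in time, it suffices to show that $U(t,0)y_0\to f$ in $L^2$, uniformly over probability measures $y_0$.

By Lemma \ref{smooth}, the states at times $t\ge1$ lie in one compact subset of $C^\infty(M)$. For a smooth solution $y=hf$, stationarity of $f$ gives
\[
\frac{d}{dt}\int h^2f\le-2\nu\int|\nabla_Sh|^2f .
\]
Along any limit of time translates of $y$, the quantity $\int h^2f$ is constant, so $h$ does not depend on $\xi$. The equation then reads $h_t+(\bar v+\xi)\cdot\nabla h=0$ for all $\xi$. This forces $h$ to be constant, so $h=1$. Hence every smooth probability density converges to $f$. The displayed inequality also shows that $U$ is a contraction in $L^2(1/f)$, so the convergence is uniform on compact sets.
\end{proof}

For example, $\bar v=0$ gives exact uniform coverage of the cube in finite time by an arbitrarily weak drift.

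\subsection{The interval}

For $d=1$ the heading is a telegraph process with values $\pm1$, and an agent that hits a wall reverses its heading. The densities $y^\pm$ of the two headings satisfy
\begin{equation}\label{tele}
\begin{aligned}
&y^\pm_t+\big((v\pm1)y^\pm\big)_x=\tfrac\beta2(y^\mp-y^\pm)&&\text{in }(0,1)\times[0,T],\\
&(v+1)y^++(v-1)y^-=0&&\text{at }x=0,1 .
\end{aligned}
\end{equation}
Here smoothness has its ordinary meaning on $[0,1]$. We require $|v|<1$ at the walls, so that exactly one characteristic enters at each end and solutions are unique. In this model the drift can be written down directly.

\begin{theorem}\label{oned}
Let $\beta\ge0$ and $T>0$. Any two pairs $(y^+,y^-)$ of smooth positive functions on $[0,1]$, each with total mass $1$, are joined in time $T$ by a smooth positive solution of \eqref{tele}, for a smooth drift with $|v|<1$ at the walls.
\end{theorem}

\begin{proof}
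To a state we associate $\rho=y^++y^-$, $m=(y^+-y^-)/\rho\in(-1,1)$ and $P=\rho(1-m^2)>0$. We regard $m$ and $P$ as functions of the mass coordinate $q=\int_0^x\rho\in[0,1]$. Then
\begin{equation}\label{length}
\int_0^1\frac{1-m^2}{P}\,dq=1 .
\end{equation}
Choose a smooth $m(q,t)\in(-1,1)$ that, at $t=0$ and $t=T$, takes the values of the two given states and has $m_t=-P_q-\beta m$. Cubic interpolation of $\tanh^{-1}m$ in time will do. For each $t$ define
\[
P(q,t)=c(t)-H(q,t),\qquad H=\int_0^q(m_t+\beta m)\,dq',
\]
where $c(t)>\max_qH$ is determined by \eqref{length}. The integral in \eqref{length} decreases strictly from $+\infty$ to $0$ as $c$ runs over $(\max_q H,\infty)$, because $H$ is Lipschitz. So $c(t)$ exists and is unique, and it is smooth by the implicit function theorem. By uniqueness, $P$ takes the given values at $t=0$ and $t=T$. Now set
\[
x(q,t)=\int_0^q\frac{1-m^2}P\,dq',\qquad \rho=\frac1{x_q},\qquad y^\pm=\frac{\rho(1\pm m)}2,\qquad v=x_t-m .
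\]
The sum of the equations in \eqref{tele} is $\rho_t+(\rho(v+m))_x=0$, which holds because $v+m=x_t$. Their difference is
\[
(\rho m)_t+\big(\rho m(v+m)+P\big)_x=-\beta\rho m .
\]
In the coordinates $(q,t)$ this reads $m_t+P_q=-\beta m$, which holds by the definition of $P$. At the walls $x_t=0$, so the flux $\rho(v+m)$ vanishes and $|v|=|m|<1$.
\end{proof}

\section{CONCLUSION}

Exact controllability of a swarm does not require noise that propagates at infinite speed, and the feedback does not need to observe the noise. On the torus we found the exact reachable set for smooth positive data and smooth drifts. With zero-flux walls, we proved exact controllability to smooth positive states on the interval, and to those with the correct heading marginal in the cube when the headings diffuse.

We have not treated pure run-and-tumble motion in a cube of dimension $d\ge2$, where incident and reflected waves resonate and no smoothing removes the result. Curved walls and targets of finite regularity also remain open. The constructions for $d\ge2$ are existence proofs, and we have not tried to make the controls efficient.

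\section{APPENDIX}

\subsection{Proof of Lemma \ref{apriori}}
The operator $\partial_t+W\cdot\nabla-\theta\cL$ satisfies the maximum principle. This gives the case $r=0$, uniqueness and positivity. Now apply a derivative of order $r$ to the equation. It commutes with $\cL$ and $\nabla$. Each additional term is a product of a derivative of $W$ of order $j\ge1$ and a derivative of $g$ of order $r+1-j$. By the interpolation inequalities for $C^r$ norms, these terms are bounded by $C(\|W\|_1\|g\|_r+\|W\|_{r+1}\|g\|_0)$. The maximum principle and Gronwall's inequality give the estimate. For existence, add a small multiple of $\Delta_x+\Delta_S$, which does not affect the estimates, and pass to the limit. The adjoint equation is treated in the same way. \qed

\subsection{Proof of Lemma \ref{smooth}}
Let $X_0=\partial_t+(\bar v+\xi)\cdot\nabla$. Then
\[
[\Omega_{ij},X_0]=\xi_i\partial_{x_j}-\xi_j\partial_{x_i},\qquad \sum_{i<j}[\Omega_{ij},[\Omega_{ij},X_0]]=-(d-1)\,\xi\cdot\nabla .
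\]
Together with $X_0$ and the $\Omega_{ij}$, these fields span the tangent space of $M\times\R$. The remaining terms of $D$ are bounded on every Sobolev space. H\"ormander's subelliptic estimate \cite{hor67} therefore gives $\epsilon>0$ such that, for every real $q$,
\[
\|u\|_{H^{q+\epsilon}}\le C_q\big(\|Du\|_{H^q}+\|u\|_{H^q}\big),\qquad u\in C_c^\infty(M\times(-1,T+2)).
\]
Let $g$ be smooth, $u=U(\cdot,s)g$ and $\theta=t-s$. For $\chi\in C_c^\infty(0,2)$ write $\chi_\theta=\chi((\cdot-s)/\theta)$. By duality, Lemma \ref{apriori} gives $\|u\|_{-r'}\le C\|g\|_{-r'}$ on $[s,s+2\theta]$. By Sobolev embedding, $\|\chi_\theta u\|_{H^{-r'-d}}\le C_\chi\|g\|_{-r'}$. Since $D(\chi_\theta u)=\theta^{-1}(\chi')_\theta u$, induction on $j$, for all $\chi$ simultaneously, yields
\[
\|\chi_\theta u\|_{H^{-r'-d+j\epsilon}}\le C_{\chi,j}\,\theta^{-j}\|g\|_{-r'} .
\]
Take $\chi(1)=1$ and the least $j$ with $j\epsilon>r+r'+2d$. Sobolev embedding in dimension $2d$ proves the estimate with $\kappa=1+2d/\epsilon$. It extends to measures by approximation in $\|\cdot\|_{-1}$. \qed

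\subsection{Proof of Lemma \ref{mult}}
The kernel is positive and at least $1/3$, so $|\sigma_n|\le\sigma_0$ and $\sigma_0\ge1/3$. The Funk--Hecke and Rodrigues formulas \cite[Chapter 2]{AH} give
\[
\sigma_n=c_d\,\frac{n!}{\Gamma(n+\frac{d-1}2)}\int_{-1}^1\Big(\frac{1-t^2}{2(1+\delta-t)}\Big)^n\,\frac{(1-t^2)^{(d-3)/2}}{1+\delta-t}\,dt .
\]
Let $1\le n\le\delta^{-1/2}$. Put $u=1-t$ and keep only the range $n\delta/2\le u\le1/n$, whose endpoints have ratio at least $2$. There the $n$th power equals $(1-u/2)^n(1+\delta/u)^{-n}\ge e^{-2}/2$, and $u+\delta\le3u$. Hence
\[
\sigma_n\ge c\,n^{(3-d)/2}\int_{n\delta/2}^{1/n}u^{(d-5)/2}\,du .
\]
For $d=2$ this is at least $c\delta^{-1/2}$, while $\sigma_0\le C\delta^{-1/2}$. For $d=3$ it is $c\log(2/(n^2\delta))$, while $\sigma_0\le C\log(2/\delta)\le Cn\log(2/(n^2\delta))$. For $d\ge4$ it is at least $cn^{3-d}$, while $\sigma_0\le C$. \qed

\subsection{Proof of Lemma \ref{transverse}}
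It is enough to approximate by sums with $k_\ell\cdot b_\ell=0$, since we may afterwards add a small positive multiple of $k_\ell$ to each $b_\ell$. Expanding $g$ in spherical harmonics, we reduce to the field $H(\xi)\xi$, where $H$ is a homogeneous harmonic polynomial of degree $n\ge1$. On $S$ this field agrees with
\[
H\xi+\frac{n+d}{2n}(1-|\xi|^2)\nabla_\xi H,
\]
which is divergence free in $\xi\in\R^d$. Each homogeneous component $F$ of this polynomial field, of degree $m$ say, is divergence free and equals
\[
\sum_{i<j}(\be_i\partial_{\xi_j}-\be_j\partial_{\xi_i})\Psi_{ij},\qquad \Psi_{ij}=\frac{\xi_jF_i-\xi_iF_j}{m+d-1}.
\]
Each $\Psi_{ij}$ is a linear combination of powers $(k\cdot\xi)^{m+1}$ with $k\in S$. So $F$ is a finite sum of fields $b\,(k\cdot\xi)^m$ with $b\perp k$. Finally, $t^m$ lies in the $C^r[-1,1]$ closure of the span of the functions $1/(\omega-t)$, $\omega\ge2$. This follows by induction on $m$, letting $\omega\to\infty$ in $1/(\omega-t)=\sum_jt^j\omega^{-j-1}$. \qed

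\end{document}
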